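# Overlapping Submarkets: Jointly-DP Resource Allocation with Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when resources can be allocated under $(\varepsilon,\delta)$-joint differential privacy (JDP) if the number of constraints is unrestricted. For convex problems with free disposal, bounded Lipschitz utilities and $s$-dimensional decisions, we give an always feasible algorithm that publishes no prices. On every instance, its expected welfare is at most $\alpha n$ below that of splitting the $n$ agents at random into $\widetilde O(s^2/(\alpha^3\varepsilon^2))$ separate markets. For $\delta\le\varepsilon^3$, the order $\varepsilon^{-2}$ is optimal.

We then classify the problems in which agents request bundles from a countable family that is closed under complement and has VC dimension at least two. We fix the menu size, a small accuracy and a small supply per agent, and take $\varepsilon\le1/4$ and $\delta\le\varepsilon^3$. Large markets can be served near-optimally if and only if the VC dimension is finite. If the Littlestone dimension is also finite, the required market size is $\widetilde\Theta(1/\varepsilon)$, and a billboard algorithm attains it. Otherwise, billboard algorithms need $\Omega(1/\delta)$ agents, while the size required under JDP lies between $\Omega(\varepsilon^{-3/2})$ and $\widetilde O(\varepsilon^{-2})$. For semialgebraic families in this class, such as shifts in continuous time, it is $\widetilde\Theta(\varepsilon^{-3/2})$.

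## 1 Introduction

A planner divides limited resources among $n$ agents. Agent $i$ holds private data $z_i=(u_i,a_i,\mathcal X_i)$: a utility function, a consumption function and a set of admissible decisions in $\mathbb R^s_+$. Each resource $j\in J$ has a public capacity $B_j$. Given the dataset $\mathcal D=(z_1,\dots,z_n)$, the planner solves

$$\mathsf{OPT}=\max\Big\{\sum_{i=1}^n u_i(x_i)\ :\ \sum_{i=1}^n a_{ij}(x_i)\le B_j\ \ \forall j\in J,\quad x_i\in\mathcal X_i\ \ \forall i\Big\}.\tag{1}$$

Joint differential privacy requires that the allocations of all other agents reveal little about $z_i$. Chen and Chua [CC24] asked how much welfare this costs, and used the geometry of the dual space to reduce the dependence on $m=|J|$. Some dependence remains. Their noise scales with the Euclidean norm of the consumption bound, which is $\sqrt m$ when an agent may use one unit of everything.

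However, $m$ can be a poor measure of difficulty. In the scheduling experiment of [CC24], a resource is a day. If shifts may begin at any instant, there are infinitely many constraints, and every bound in terms of $m$ is void. Moreover, the algorithms of [HHR+14, CKRW15, HHRW16, HZ18, HZ19, CC24] are all *billboard* algorithms: they publish a private signal, usually prices, from which each agent computes her own allocation. This raises three questions.

1. Is there a guarantee that involves neither the number nor the geometry of the constraints?
2. Which allocation problems can be solved under JDP, and how large must the market be?
3. Is anything lost by using a billboard?

**Our contributions.** First, we show that privacy costs essentially no more than fragmenting the market. Our algorithm, Overlapping Submarkets, nearly matches the welfare of a random split into $\widetilde O(\varepsilon^{-2})$ markets on every instance satisfying Assumption 2.3, for fixed $s$ and accuracy (Theorem 3.3). No JDP algorithm can make this promise with $o(\varepsilon^{-2})$ markets when $\delta\le\varepsilon^3$ (Theorem 4.1).

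Second, suppose each agent lists $s$ bundles from a family of VC dimension $d$. Then supply $\widetilde O(ds^2/(\alpha^5\varepsilon^2))$ suffices for loss $\alpha n$, even with infinitely many resources (Theorem 3.4). Since $d\le\log_2m$, this replaces $\sqrt m$ by at most a logarithm, at the expense of the other parameters.

Third, we prove the classification in Table 1. Its two middle rows contain problems that JDP algorithms solve, but that no billboard algorithm solves when $\delta\ll1/n$.

**Table 1: Number of agents needed for loss at most $\alpha n$.**

| Bundle family | JDP algorithms | Billboard algorithms |
|---|---|---|
| finite Littlestone dimension | $\widetilde\Theta(1/\varepsilon)$ | $\widetilde\Theta(1/\varepsilon)$ |
| infinite Littlestone dimension, semialgebraic | $\widetilde\Theta(\varepsilon^{-3/2})$ | $\Omega(1/\delta)$ |
| infinite Littlestone dimension, finite VC dimension | $\Omega(\varepsilon^{-3/2})$ and $\widetilde O(\varepsilon^{-2})$ | $\Omega(1/\delta)$ |
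| infinite VC dimension | $\infty$ | $\infty$ |

*Notes.* Capacities are at least $\gamma n$. The family and $s,\gamma,\alpha$ are fixed, and tildes hide powers of $\ln(1/\delta)$. The lower bounds assume closure under complement, $d\ge2$, $\gamma\le1/4$, $\alpha\le1/400$, $\varepsilon\le1/4$ and $\delta\le\varepsilon^3$.

**Our measure of performance.** Upper and lower bounds concern the same class of algorithms, namely those that satisfy every constraint with probability one. We call them *feasible*. The *loss* is $\mathsf{OPT}$ minus the expected welfare.

**Related work.** JDP is due to [KPRU14], whose algorithm already sends each agent her own noisy message. Huang and Zhu [HZ18] proved that supply $\widetilde O(\sqrt m/(\alpha\varepsilon))$ suffices for packing. Their matching lower bound uses menus of exponential size, so it does not conflict with Theorem 3.4. The primal method of [CKRW15] has constraint violation $\widetilde O(\sqrt{n/\varepsilon})$, with logarithmic dependence on $m$. Lemma 3.6 adapts their scheme.

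In learning theory, private learning requires finite Littlestone dimension [ALMM19], whereas private prediction needs only finite VC dimension [DF18, BTT18]. Table 1 shows an analogous divide for allocation under hard constraints.

Algorithm 1 builds on sample-and-aggregate [NRS07] and on stability from regularization [BE02] and bagging [SBW24]. Random splitting has been used to speed up non-private allocation [NKA+21]. Theorem 3.8 uses the exponential mechanism [MT07], symbolic perturbation [EM90], and an accounting idea related to target charging [CL23]. The lower bounds use fingerprinting [BUV14, DSS+15], the Ramsey method of [ALMM19], and a quantitative form of the link between spreadability and exchangeability [RN57].

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, $\alpha,\gamma\in(0,1)$, $B_j\ge0$, and $J$ is countable. For distributions $P,P'$, write $P\approx_{\varepsilon,\delta}P'$ if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

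**Definition 2.1** (Privacy notions, [DR14, KPRU14, HHR+14]). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(\mathcal D)\approx_{\varepsilon,\delta}\mathcal M(\mathcal D')$ whenever $\mathcal D,\mathcal D'$ differ in one agent $i$. It is $(\varepsilon,\delta)$-JDP if this holds for the outputs $\mathcal M(\cdot)_{-i}$ of the other agents. A billboard algorithm publishes one $(\varepsilon,\delta)$-DP signal, and each agent's output is computed from that signal, her index, her data and her own coins. Such an algorithm is JDP.*

We use two standard facts.

- **(F1)** If $\sigma\ge2\|\mu-\mu'\|_2\sqrt{\ln(2/\delta)}/\varepsilon$, then $\mathcal N(\mu,\sigma^2I)\approx_{\varepsilon,\delta}\mathcal N(\mu',\sigma^2I)$ [DR14].
- **(F2)** A chain of relations $\approx_{\varepsilon_t,\delta_t}$ with $\sum\varepsilon_t\le1$ relates its ends with parameters $(\sum\varepsilon_t,3\sum\delta_t)$. Altering each side of $\approx_{\varepsilon,\delta}$ on an event of probability at most $\beta$ adds at most $4\beta$ to $\delta$.

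**Lemma 2.2** (Groups and composition).

*(a) Let two datasets differ in at most $k\le1/\varepsilon$ agents. Let $g$ be a $[0,1]$-valued function of the remaining agents' outputs under an $(\varepsilon,\delta)$-JDP mechanism. Then the two expectations satisfy $\mathbb Eg\le e^{k\varepsilon}\mathbb E'g+3k\delta$. The same holds for functions of a DP signal.*

*(b) Suppose stage $t$ of an algorithm is $(\varepsilon_t,\delta_t)$-JDP when each agent's data include her own earlier outputs. Then the algorithm is $(\sum\varepsilon_t,\sum\delta_t)$-JDP.*

*Proof.* For (a), change the agents one at a time and use (F2). For (b), fix $i$ and condition on the earlier outputs of the other agents. Under either dataset, the law of their next outputs is a mixture over the earlier outputs of $i$. Any two components are related by $\approx_{\varepsilon_t,\delta_t}$, so the two mixtures are too. Adaptive composition [DR14] completes the proof. ∎

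**Assumption 2.3** (Convexity and free disposal). *Let $\Delta_s=\{x\in\mathbb R^s_+:\|x\|_1\le1\}$.*

1. *$\mathcal X_i\subseteq\Delta_s$ is nonempty, closed and convex, and $0\le x'\le x\in\mathcal X_i$ implies $x'\in\mathcal X_i$.*
2. *$u_i:\mathcal X_i\to[0,1]$ is concave and $1$-Lipschitz in $\|\cdot\|_1$, with $u_i(0)=0$.*
3. *Each $a_{ij}$ is continuous, convex and nondecreasing, with $a_{ij}(0)=0$.*

**Split markets.** A *random $K$-split* assigns each agent independently and uniformly to one of $K$ submarkets, each with capacities $B_j/K$. Let $\mathsf W_K$ be the expected sum of the optimal values of these submarkets.

**Bundle problems.** Let $\mathcal U$ be a countable family of subsets of $J$, called bundles. Agent $i$ lists bundles $b_{i1},\dots,b_{is}\in\mathcal U$ with values $v_{ik}\in[0,1]$, and

$$\mathcal X_i=\Delta_s,\qquad u_i(x)=\langle v_i,x\rangle,\qquad a_{ij}(x)=\sum_kx_k\mathbf 1[j\in b_{ik}].$$

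Resource $j$ defines a function $f_j(b)=\mathbf 1[j\in b]$ on $\mathcal U$. By the VC and Littlestone dimensions of $\mathcal U$ we mean those of the class $\{f_j\}$. Thus the VC dimension $d$ is the largest number of bundles on which the resources realize every membership pattern. The Littlestone dimension is the largest depth of a complete binary decision tree, querying bundles, in which every leaf is reached by some $f_j$.

We call $\mathcal U$ *semialgebraic* if there are a map $\phi:\mathcal U\to\mathbb R^D$ and a Boolean function $\Psi$ such that every $f_j$ has the form

$$f_j(b)=\Psi\big(\mathbf 1[\langle\theta_1,\phi(b)\rangle>0],\dots,\mathbf 1[\langle\theta_c,\phi(b)\rangle>0]\big).\tag{2}$$

Taking $\phi$ to list monomials, this covers any membership rule given by a fixed Boolean combination of polynomial inequalities. One example is cyclic scheduling, where resources are the rational instants of a day and bundles are half-open arcs with rational endpoints. This family is semialgebraic and closed under complement. It has $d=2$ and infinite Littlestone dimension.

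**Definition 2.4** (Critical market size). *Fix $\mathcal U,s,\gamma,\alpha$. Let $n^*(\varepsilon,\delta)$ be the least $n_0\ge1$ with the following property. For every $n\ge n_0$ and all capacities $B_j\ge\gamma n$, some feasible $(\varepsilon,\delta)$-JDP algorithm has loss at most $\alpha n$ on every dataset. Define $n^*_{\rm bb}\ge n^*$ in the same way using billboard algorithms.*

## 3 The algorithm and analysis

We place each agent in many small random submarkets, solve a regularized problem in each, and average her allocations. Set

$$\Lambda=\ln\frac{8ns}\delta,\quad K=\Big\lceil\frac{4096\,s^2\Lambda^2}{\alpha^3\varepsilon^2}\Big\rceil,\quad M=\Big\lceil3K\ln\frac{4n^2}\alpha\Big\rceil,\quad\theta=\frac\alpha{4s},\quad\sigma=\frac\theta{\sqrt{2\Lambda}}.\tag{3}$$

> **Algorithm 1: Overlapping Submarkets**
>
> 1. Draw $M$ independent random $K$-splits. If two agents share a submarket in more than $2M/K$ of them, give everyone $0$ and stop.
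> 2. In every submarket $S$, maximize $\sum_{i\in S}\big(u_i(x_i)-\frac\alpha4\|x_i\|_2^2\big)$ over $x_i\in\mathcal X_i$, subject to the capacities $B_j/K$.
> 3. Let $\bar x_i$ be the average of agent $i$'s $M$ allocations.
> 4. Draw independent $\xi_i\sim\mathcal N(0,\sigma^2I_s)$. Give agent $i$ the coordinatewise minimum of $\bar x_i$ and $(\bar x_i+\xi_i-\theta\mathbf 1)^+$.

One agent can disturb each of her submarkets substantially. But she meets different agents in different splits, so the disturbances have nearly disjoint supports and their average is short.

**Lemma 3.1** (Sensitivity). *Under Assumption 2.3, fix splits that pass Step 1. If two datasets differ only in agent $i$, then $\|\bar x_{-i}-\bar x'_{-i}\|_2^2\le32/(\alpha K)$.*

**Theorem 3.2** (JDP and feasibility guarantee). *Under Assumption 2.3, Algorithm 1 is feasible and $(\varepsilon,\delta)$-JDP.*

### 3.1 Performance upper bounds

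**Theorem 3.3** (Utility guarantee). *On every dataset satisfying Assumption 2.3, the expected welfare of Algorithm 1 is at least $\mathsf W_K-\alpha n$.*

This needs no bound on consumption or on dual variables. What remains is a question without privacy: does the market survive a random split?

**Theorem 3.4** (Finite VC dimension). *In a bundle problem of VC dimension $d$, Algorithm 1 has loss at most $3\alpha n$ provided that*

$$\inf_jB_j\ \ge\ \frac{3K}{\alpha^2}\Big(d\ln(ns+1)+\ln\frac K\alpha\Big).$$

*Hence $n^*=\widetilde O\big(ds^2/(\gamma\alpha^5\varepsilon^2)\big)$ for $1\le d<\infty$. The loss bound also holds for any problem satisfying Assumption 2.3 with $m$ resources and $a_{ij}\le1$, with $\ln m$ in place of $d\ln(ns+1)$.*

### 3.2 Improvements by the structure of bundles

For bundle problems with more structure, the dependence on $\varepsilon$ improves. Call the $N=ns$ pairs $(i,k)$ *items*, and regard each $f_j$ as a vector in $\{0,1\}^N$. The largest overload of $x\in\Delta_s^n$ is the convex function

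$$V(x)=\sup_j\big(\langle f_j,x\rangle-B_j\big)^+.$$

It suffices to tell each agent her own part of an approximate subgradient of $V$.

**Definition 3.5** (Quotes). *An $\eta$-quote mechanism takes $(z_i,x_i)$ as the data of agent $i$ and returns $y_i\in\mathbb R^s$ to her. It satisfies $\mathbb E\|y\|_2^2\le2N$ and*

$$V(x')\ge V(x)+\langle\mathbb Ey,x'-x\rangle-\eta n\qquad\text{for all }x'\in\Delta_s^n.$$

**Lemma 3.6** (From quotes to allocations). *Let $B_j\ge\gamma n$, $\eta=\alpha\gamma/3$ and $T=\lceil54s/(\alpha\gamma)^2\rceil$. Suppose $n\ge C\ln(1/\delta)/(\alpha\gamma\varepsilon)$ for a suitable absolute constant $C$. Then an $(\frac\varepsilon{2T},\frac\delta{2T})$-JDP $\eta$-quote mechanism yields a feasible $(\varepsilon,\delta)$-JDP algorithm with loss at most $\alpha n$. If the former is a billboard algorithm, so is the latter.*

In the next two theorems, constants depend on $\mathcal U,s,\gamma,\alpha$.

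**Theorem 3.7** (Finite Littlestone dimension). *If $\mathcal U$ has finite Littlestone dimension, then $n^*_{\rm bb}\le\operatorname{polylog}(1/\delta)/\varepsilon$.*

**Theorem 3.8** (Semialgebraic bundles). *If $\mathcal U$ is semialgebraic and $B_j\ge\gamma n$, a feasible $(\varepsilon,\delta)$-JDP algorithm has loss at most $\alpha n$ whenever $n/\ln(3n)\ge C\varepsilon^{-3/2}\ln^2(1/\delta)$. Hence $n^*=\widetilde O(\varepsilon^{-3/2})$.*

Theorem 3.7 follows from known results on private query release. For Theorem 3.8, we average about $\varepsilon^{-1/2}$ approximate constraints whose boundaries pass through the agents' own data points. A boundary through agent $i$ can be rotated to about $1/\varepsilon$ nearby boundaries that avoid her, and the noise hides the difference. She lies that close to a sampled boundary with probability about $1/(\varepsilon n)$. She is therefore involved in few samples once $n$ exceeds about $\varepsilon^{-3/2}$.

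## 4 The lower bounds

In this section $\varepsilon\le1/4$ and $\delta\le\varepsilon^3$. We begin with the number of submarkets.

**Theorem 4.1** (The order $\varepsilon^{-2}$ is optimal). *Let $n\le1/(900\varepsilon^2)$ be a multiple of $3$. There are a bundle problem with $s=2$ and a set of datasets such that:*

1. *$\mathsf W_K\ge\mathsf{OPT}-2\sqrt{nK}$ for every $K$ and each of these datasets;*
2. *every feasible $(\varepsilon,\delta)$-JDP algorithm has loss at least $n/24$ on one of them.*

*In particular, no such algorithm guarantees welfare $\mathsf W_K-n/50$ for any $K\le n/10^4$.*

The remaining bounds hold for each individual family. Assume that $\mathcal U$ is closed under complement, $\gamma\le1/4$ and $\alpha\le1/400$.

**Theorem 4.2** (VC dimension). *We have $n^*\ge4\lfloor1/\varepsilon\rfloor\lfloor d/2\rfloor$. If $d=\infty$, then $n^*=\infty$.*

**Theorem 4.3** (Littlestone dimension). *If $\mathcal U$ has infinite Littlestone dimension, then (a) $n^*=\Omega(\varepsilon^{-3/2})$ and (b) $n^*_{\rm bb}=\Omega(1/\delta)$, with absolute constants.*

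Part (a) combines privacy constraints that exclude different sets of agents, a direction suggested in [CC24, Appendix B.4]. These constraints force adjacent groups of about $1/\varepsilon$ agents to receive average allocations within $O(\sqrt\varepsilon)$ of each other. Passing from agents who should be served to agents who should not then takes $\Omega(\varepsilon^{-1/2})$ groups.

Theorems 3.4, 3.7, 3.8, 4.2 and 4.3 together prove Table 1.

## 5 Discussion and conclusion

**Limitations of this work.** For families of finite VC dimension that are neither semialgebraic nor of finite Littlestone dimension, we only place the exponent of $1/\varepsilon$ between $3/2$ and $2$. General VC classes can behave very differently from thresholds in private learning [ST26], so the answer may depend on the family.

Theorem 4.3 uses unequal capacities and a very large number of resources. Our losses are additive, the powers of $s$ and $\alpha$ are not optimized, and Assumption 2.3 excludes the compulsory requests allowed in [CC24].

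Within these limits, a market that tolerates a random split into about $\varepsilon^{-2}$ parts can be served privately, however many constraints it has. For bundle families closed under complement, VC dimension decides whether private allocation is possible. Littlestone dimension decides whether a public signal can achieve it with $\delta\ll1/n$.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Consider a submarket $S\ni i$ with solution $x$. Let $H$ be the regularized objective of $S\setminus\{i\}$, and let $x^0$ maximize $H$ under the same capacities. Note that $x^0$ does not depend on $z_i$.

Extending $x^0$ by $x_i=0$ is feasible for $S$, and agent $i$ contributes at most $1$ to the objective. Hence $H(x_{-i})+1\ge H(x^0)$. Also $x_{-i}$ is feasible for $S\setminus\{i\}$, so strong concavity gives

$$\tfrac\alpha4\|x_{-i}-x^0\|_2^2\le H(x^0)-H(x_{-i})\le1.$$

The same holds for the other dataset. Therefore $\|x_{-i}-x'_{-i}\|_2^2\le16/\alpha$.

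Let $\Delta_l^t$ be the change in agent $l$'s allocation in split $t$. For $l\ne i$, it vanishes unless $l$ shares a submarket with $i$, which happens at most $2M/K$ times. By Cauchy–Schwarz,

$$\sum_{l\ne i}\Big\|\frac1M\sum_t\Delta_l^t\Big\|_2^2\le\frac1{M^2}\cdot\frac{2M}K\sum_t\sum_{l\ne i}\|\Delta_l^t\|_2^2\le\frac{32}{\alpha K}.\qquad∎$$

### A.2 Proof of Theorem 3.2

Each split produces a feasible point of (1), so $\bar x$ is feasible by convexity. The output lies between $0$ and $\bar x$, so it is feasible by free disposal.

The splits do not depend on the data, so we condition on them. If Step 1 stops, the output is constant. Otherwise, (3) gives

$$\sigma\ge\frac2\varepsilon\sqrt{\frac{32}{\alpha K}\ln\frac4\delta}.$$

By Lemma 3.1 and (F1), the vectors $(\bar x_i+\xi_i-\theta\mathbf 1)^+$ are $(\varepsilon,\delta/2)$-JDP. The minimum in Step 4 alters them only if some noise coordinate exceeds $\theta$. This has probability at most $nse^{-\Lambda}=\delta/8$. Now apply (F2). ∎

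### A.3 Proof of Theorem 3.3

Let $Z$ be the average, over the $M$ splits, of the total unregularized optimum of the submarkets. Then $0\le Z\le n$ and $\mathbb EZ=\mathsf W_K$. There are three losses relative to $Z$.

- By a Chernoff bound, Step 1 stops with probability at most $\binom n2e^{-M/(3K)}\le\alpha/8$. This costs at most $\alpha n/8$.
- Since $\|x_i\|_2\le1$, regularization costs at most $\alpha n/4$. By concavity, averaging costs nothing.
- Step 4 lowers each coordinate by at most $\theta+|\xi_{ik}|$, whose mean is at most $2\theta$. By the Lipschitz property, this costs at most $2ns\theta=\alpha n/2$.

The total is less than $\alpha n$. ∎

### A.4 Proof of Theorem 3.4

Let $x^*$ be optimal for (1). Group the resources by their membership pattern on the listed bundles. By the Sauer–Shelah lemma there are at most $(ns+1)^d$ groups. Each group amounts to one constraint, whose capacity $B$ is the infimum over the group.

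The load that $x^*$ places on this constraint within a given submarket is a sum of independent $[0,1]$ variables with total mean at most $B/K$. It exceeds $(1+\alpha)B/K$ with probability at most $e^{-\alpha^2B/(3K)}$. By a union bound, with probability at least $1-\alpha$ the point $x^*/(1+\alpha)$ is feasible in all $K$ submarkets. Thus

$$\mathsf W_K\ge\frac{1-\alpha}{1+\alpha}\mathsf{OPT}\ge\mathsf{OPT}-2\alpha n,$$

and Theorem 3.3 applies. Replacing $\alpha$ by $\alpha/3$ gives the bound on $n^*$.

For general agents, take the union bound over the $m$ constraints. Then use $a_{ij}(tx)\le ta_{ij}(x)$ and $u_i(tx)\ge tu_i(x)$ for $t\in[0,1]$. ∎

### A.5 Proof of Lemma 3.6

Start from $x^1=0$. In round $t\le T$, obtain quotes $y^t$ at $x^t$ and put $g^t=v-y^t/\gamma$. Let $x_i^{t+1}$ be the Euclidean projection of $x_i^t+\kappa g_i^t$ onto $\Delta_s$, where $\kappa=\gamma/\sqrt{6sT}$.

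We have $\|x^*\|_2^2\le n$ and $\mathbb E\|g^t\|_2^2\le6ns/\gamma^2$. The usual telescoping inequality gives

$$\mathbb E\sum_t\langle g^t,x^*-x^t\rangle\le\frac n{2\kappa}+\frac\kappa2\sum_t\mathbb E\|g^t\|_2^2\le\frac{n\sqrt{6sT}}\gamma.$$

The function $\mathsf L(x)=\langle v,x\rangle-V(x)/\gamma$ is concave, and $\mathsf L(x^*)=\mathsf{OPT}$. By Definition 3.5,

$$\mathsf L(x^*)-\mathsf L(x^t)\le\big\langle\mathbb E[g^t\mid x^t],x^*-x^t\big\rangle+\eta n/\gamma.$$

Hence the average $\bar x$ of $x^1,\dots,x^T$ satisfies $\mathbb E\mathsf L(\bar x)\ge\mathsf{OPT}-2\alpha n/3$.

To restore feasibility, put $\sigma_0=4\sqrt{\ln(8/\delta)}/\varepsilon$ and $\theta_0=\sigma_0\sqrt{2\ln(16/\delta)}$. Publish

$$\widehat V=V(\bar x)+(\xi+\theta_0)^+,\qquad\xi\sim\mathcal N(0,\sigma_0^2).$$

One agent changes $V$ by at most $1$, so this step is $(\varepsilon/2,\delta/2)$-DP by (F1) and (F2).

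Output $\rho\bar x$ with $\rho=\gamma n/(\gamma n+\widehat V)$. It is feasible because $\rho\le B_j/(B_j+V(\bar x))$ for every $j$. Its welfare is at least $\langle v,\bar x\rangle-\widehat V/\gamma$, whose mean is at least $\mathbb E\mathsf L(\bar x)-2\theta_0/\gamma$. The assumption on $n$ makes $2\theta_0/\gamma\le\alpha n/3$.

Privacy follows from Lemma 2.2(b). If the quotes come from a billboard, their signals together with $\widehat V$ form one DP signal by adaptive composition. ∎

### A.6 Proof of Theorem 3.7

We use two published results.

- *Sanitization* [GGKM21, Corollary 1.2]. Fix a countable class of finite Littlestone dimension, an accuracy and a failure probability. There is a $(1,\delta_0)$-DP algorithm on $r=\operatorname{polylog}(1/\delta_0)$ points that estimates, by numbers in $[0,1]$, the empirical means of all functions in the class to that accuracy, except with that probability.
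- *Subsampling* [BNSV15]. Running a $(1,\delta_0)$-DP algorithm on $r$ rows sampled with replacement from $n\ge2r$ rows is $(6r/n,\ 4e^{6r/n}r\delta_0/n)$-DP.

Sample $r$ agents with replacement. A sampled agent $i$ contributes $b_{ik}$ with probability $x_{ik}$, and otherwise the empty bundle. The draws are i.i.d., and $f_j$ has mean $\langle f_j,x\rangle/n$. Run the sanitizer on them with $\delta_0=\delta/(4T)$.

Averaging the sanitizer over disjoint blocks preserves its privacy and its bound on expected error. So we may also take $r$ large enough for the VC uniform convergence bound. With suitable constants, the estimates $\hat f_j$ satisfy

$$\mathbb E\sup_j\big|\hat f_j-\langle f_j,x\rangle/n\big|\le\eta/4.$$

They are $(\frac\varepsilon{2T},\frac\delta{2T})$-DP once $n\ge12Tr/\varepsilon$.

Add a dummy resource with $f_j=0$, $\hat f_j=0$ and $B_j=0$. Publish a resource $j$ that maximizes $n\hat f_j-B_j$ to within $\eta n/2$, and quote $y=f_j$. Then $\mathbb E[\langle y,x\rangle-B_j]\ge V(x)-\eta n$, while $V(x')\ge\langle y,x'\rangle-B_j$ always holds. This is a billboard $\eta$-quote mechanism, and Lemma 3.6 applies. ∎

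### A.7 Proof of Theorem 3.8

We construct an $(\varepsilon',\delta')$-JDP $\eta$-quote mechanism, where $\varepsilon'=\varepsilon/(2T)$ and $\delta'=\delta/(2T)$. By enlarging (2), we may assume that $D\ge3$, that the first coordinate of $\phi$ is $1$, and that the zero function has the form (2). Set

$$A=15cDs,\qquad\delta_1=\delta'/18,\qquad H=\lceil\log_2(1/\delta_1)\rceil,\qquad\ell=\lceil13AH/\varepsilon'\rceil,$$

$$L=\big\lceil2H\sqrt{2cD\ell\ln(2/\delta_1)}\,\big\rceil,\qquad\beta=\frac{2cD\ln N}{\eta n}.$$

Since $\ell L/H=O(\varepsilon^{-3/2}\ln^2(1/\delta))$, the assumption on $n$ gives

$$24\beta\ell L\le H.\tag{4}$$

For $C$ large it also gives $cD\le\eta n/2$, $1/\beta\le N-D-s$, and the condition on $n$ in Lemma 3.6.

**Step 1: Describe constraints by items.** Number the items $e=1,\dots,N$, with bundles $b_e$, and put

$$w_e=\phi(b_e)+\tau(1,e,\dots,e^{D-1}).$$

The determinant of any $D$ of these vectors is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. For all small $\tau>0$, it therefore has a fixed nonzero sign, which depends only on those $D$ items. Fix such a small $\tau$.

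A *pivot* consists of a set $R$ of $D-1$ items, called anchors, and a sign. Its normal $\theta$ is defined by $\langle\theta,w\rangle=\pm\det(w_R,w)$, with $R$ in increasing order. It gives item $e$ the label $\mathbf 1[\langle\theta,w_e\rangle>0]$.

A *description* $\omega$ is a list of $c$ pivots. Combining their labels by $\Psi$ gives a vector $h_\omega\in\{0,1\}^N$. The set $\Omega$ of descriptions does not depend on the data, and $|\Omega|\le N^{cD}$. The entry $h_\omega(e)$ depends only on item $e$ and the anchors.

Every function (2) is within Hamming distance $cD$ of some $h_\omega$. To see this, take one of its halfspaces and slightly lower the first coordinate of its normal. This makes all inequalities strict without changing any label. There are finitely many label patterns, so for small $\tau$ the inequalities persist for the vectors $w_e$. The closed cone of normals obeying them weakly is nonzero and pointed, so it has an extreme ray. That ray is the normal of a pivot, which labels all items correctly except possibly its anchors.

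**Step 2: The mechanism and its accuracy.** For $h\in\{0,1\}^N$, define the score

$$Q(h)=\min_{x'\in\Delta_s^n}\{V(x')+\langle h,x-x'\rangle\}.$$

Draw $\omega_1,\dots,\omega_L$ independently from $\nu(\omega)\propto e^{\beta Q(h_\omega)}$, and quote

$$y=\frac1L\sum_{t=1}^Lh_{\omega_t}+\mathcal N(0,I_N).$$

The score is $1$-Lipschitz in Hamming distance. Also $Q(f_j)\ge\langle f_j,x\rangle-B_j$ and $Q(0)\ge0$. By Step 1, $\max_\omega Q(h_\omega)\ge V(x)-cD$. The standard bound for the exponential mechanism now gives

$$\mathbb E_\nu Q(h_\omega)\ge V(x)-cD-\frac{\ln|\Omega|}\beta\ge V(x)-\eta n.$$

Since $V(x')\ge Q(h)+\langle h,x'-x\rangle$ for every $h$, and $\mathbb E\|y\|_2^2\le2N$, Definition 3.5 holds.

**Step 3: Rotate descriptions away from one agent.** Fix agent $i$ and let $I$ be her $s$ items. Let $\Omega_a$ be the set of descriptions with exactly $a$ anchors in $I$, counted over all pivots.

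*Claim. For each integer $\lambda\in[2A,1/\beta]$, there is a random map from $\Omega\setminus\Omega_0$ to $\Omega_0$ with two properties. It changes at most $2cD\lambda$ entries of $h_\omega$, and it sends the restriction of $\nu$ to a measure bounded by $(2A/\lambda)\nu$.*

Take $\omega\in\Omega_a$ with $a\ge1$. Choose one of its pivots whose anchor set $R$ contains some $e\in I$. The unit vectors orthogonal to $w_{R\setminus e}$ form a circle. Each item $e'\notin R\setminus e$ is orthogonal to two antipodal points of this circle, and distinct items give distinct points. These points are the directions of the normals of the pivots with anchors $(R\setminus e)\cup\{e'\}$.

Rotate the chosen normal along the circle, and list the first $\lambda$ pivots met for which $e'\notin I$. They occur within a half-turn, because $\lambda\le N-D-s$. Only items met during the rotation can change label, and there are at most $\lambda+s\le2\lambda$ of them. Replace the chosen pivot by a uniform member of the list.

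The result $\omega'$ lies in $\Omega_{a-1}$ and satisfies $\nu(\omega)\le e^{2\beta\lambda}\nu(\omega')\le e^2\nu(\omega')$. A given $\omega'$ can arise from at most $2cDs$ descriptions, since $\omega$ is determined by an anchor to replace, an item of $I$ and a sign. One step therefore sends $\nu|_{\Omega_a}$ to a measure bounded by $(A/\lambda)\nu|_{\Omega_{a-1}}$. Repeat until $\Omega_0$ is reached, which takes at most $cD$ steps. The claim follows from $\sum_{a\ge1}(A/\lambda)^a\le2A/\lambda$.

**Step 4: Replace $\nu$ by $\nu_0=\nu(\cdot\mid\Omega_0)$.** Let $p=\nu(\Omega\setminus\Omega_0)$. The claim with $\lambda=\lfloor1/\beta\rfloor$ gives $p\le4A\beta$.

Now use the claim with $\lambda=\ell$. Draw $\omega$ from $\nu(\cdot\mid\Omega\setminus\Omega_0)$, let $\omega'$ be its image, and let $\mu$ be the law of $\omega'$. Put $r=p\ell/(2A)\le2\beta\ell<1$. The claim gives $r\mu\le\nu_0$. So $\nu_0=(1-r)\mu_0+r\mu$ for some distribution $\mu_0$.

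Let $P(\rho,\pi)$ be the law of $y$ when each of the $L$ descriptions is drawn independently as follows.

- With probability $1-\rho$, draw it from $\mu_0$.
- With probability $\rho$, call the draw *near* and draw a pair $(\omega,\omega')$. Use $\omega$ with probability $\pi$, and $\omega'$ otherwise.

Sampling from $\nu_0$ gives $P(r,0)$. Sampling from $\nu$ gives $P(r',\pi)$, where $r'=r+p(1-r)$ and $\pi=p/r'\le2A/\ell$.

By (4), $Lr'\le2Lr\le4\beta\ell L\le H/6$. By a Chernoff bound, for $\rho\in\{r,r'\}$ there are more than $H$ near draws with probability at most $2^{-H}\le\delta_1$.

For a given set of $k\le H$ near draws, the ratio of its probabilities under $r'$ and $r$ is $(r'/r)^k(1-p)^{L-k}$. This lies between $e^{-2AH/\ell}$ and $e^{2AH/\ell}$, because $1\le r'/r\le1+2A/\ell$ and $Lp\le AH/(3\ell)$. Hence

$$P(r,0)\approx_{2AH/\ell,\ \delta_1}P(r',0).\tag{5}$$

Next, condition on a set of at most $H$ near draws and on all descriptions and pairs drawn. Under $P(r',0)$, the output has a Gaussian law $G$ with identity covariance. Under $P(r',\pi)$, it has law $(1-t)G+tG'$, where $t\le H\pi\le1/2$. Here $G'$ is a mixture of translates of $G$ by vectors of length at most $H\sqrt{2cD\ell}/L$.

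By (F1) and the choice of $L$, we have $G'\approx_{1,\delta_1}G$. So for every event $E$,

$$(1-t)G(E)\le(1-t)G(E)+tG'(E)\le(1+2t)G(E)+\delta_1.$$

Removing the conditioning gives

$$P(r',0)\approx_{4AH/\ell,\ 2\delta_1}P(r',\pi).\tag{6}$$

**Step 5: Change the data of agent $i$.** For $\omega\in\Omega_0$, the entries of $h_\omega$ outside $I$ stay the same. For each $x'$, the value $V(x')$ changes by at most $1$, and agent $i$'s part of $\langle h_\omega,x-x'\rangle$ changes by at most $2$. So $Q(h_\omega)$ changes by at most $3$.

The law of $L$ draws from $\nu_0$ therefore changes by a factor of at most $e^{6\beta L}$. Given those draws, $y_{-i}$ has the same law under both datasets.

Chain this comparison with (5) and (6) for each dataset. By (F2) and (4), the mechanism is JDP with parameters

$$12AH/\ell+6\beta L\le13AH/\ell\le\varepsilon'\qquad\text{and}\qquad18\delta_1=\delta'.$$

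Lemma 3.6 completes the proof. ∎

## B Proofs for Section 4

An agent who *requests* a bundle lists it $s$ times with value $1$. Her *amount* is the sum of her coordinates.

### B.1 Proof of Theorem 4.1

**Step 1: The instances.** Let $n=3q$, with $q$ *observers* and $N=2q$ *holders*. The resources are the vectors $\rho\in\{-1,0,1\}^q$, each of capacity $2q$. Observer $l$ lists the two bundles $\{\rho:\rho_l=1\}$ and $\{\rho:\rho_l=-1\}$, each with value $1$. Holder $i$ has a secret $w_i\in\{\pm1\}^q$ and requests $\{\rho:\rho_l\ne w_{il}\text{ for all }l\}$.

**Step 2: Splitting is cheap.** Consider a market with $h$ holders and $o$ observers. Serve everyone, giving observer $l$ the bundle of a majority sign of $w_{il}$ among these holders. A resource used by an observer is then used by at most $h/2$ holders. So no load exceeds $X=\max\{h,h/2+o\}$. In the whole market $X=2q$, and hence $\mathsf{OPT}=n$.

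A submarket has capacity $b=2q/K$. Since $h+o\le3X/2$, scaling this allocation down to feasibility costs at most $\frac32(X-b)^+$. Both $h$ and $h/2+o$ have mean $b$ and variance at most $b$, so $\mathbb E(X-b)^+\le\sqrt b$. The total expected cost is at most $\frac32K\sqrt b\le2\sqrt{nK}$.

**Step 3: Accuracy reveals unanimous columns.** Let $x_{l,\pm}$ be observer $l$'s allocation, and put $y_l=x_{l,+}-x_{l,-}$. Let $U$ be the set of columns $l$ in which all holders have the same sign $\varsigma_l$.

The resource equal to $-\varsigma_l$ on $U$ and $0$ elsewhere belongs to every holder's bundle. The holders' total amount is therefore at most $2q-\sum_{l\in U}x_{l,-\varsigma_l}$. So the welfare falls short of $n$ by at least

$$\sum_{l\in U}(1-x_{l,\varsigma_l})\ge\frac12\sum_{l\in U}(1-\varsigma_ly_l).\tag{7}$$

Draw the columns independently. Column $l$ has $k_l\sim\pi$ entries equal to $+1$, placed uniformly. The law $\pi$ puts mass $1/4$ on each of $0$ and $N$. It spreads the other half over $\{0,\dots,N\}$ in proportion to $((k+1)(N-k+1))^{-1/2}$. These weights sum to at most $4$, so

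$$\pi(k)\ge\tfrac18\big((k+1)(N-k+1)\big)^{-1/2}.\tag{8}$$

Suppose the loss is below $n/24=q/8$ on every dataset. Then (7) gives

$$\sum_l\big(\mathbb E[y_l\mid k_l=N]-\mathbb E[y_l\mid k_l=0]\big)>q.\tag{9}$$

**Step 4: Trace a holder.** Define

$$\psi_{il}=\frac N{k_l\,\pi(k_l)}\ \text{ if }w_{il}=1,\qquad\psi_{il}=-\frac N{(N-k_l)\,\pi(k_l)}\ \text{ if }w_{il}=-1.$$

Then $\frac1N\sum_i\psi_{il}=(\mathbf 1[k_l=N]-\mathbf 1[k_l=0])/\pi(k_l)$. By (9), some holder $i$ has $\mathbb ES>q$, where $S=\sum_ly_l\psi_{il}$.

Given the other secrets, the two values of $w_{il}$ have probabilities proportional to the corresponding values of $1/|\psi_{il}|$. So $\psi_{i1},\dots,\psi_{iq}$ are conditionally independent with mean zero.

By (8), $N/(k\pi(k))\le12N^{3/2}/\sqrt k$ for $k\ge1$. Using the symmetry of $\pi$,

$$|\psi_{il}|\le12N^{3/2},\qquad\mathbb E\psi_{il}^2=2\sum_{k=1}^N\frac N{k\pi(k)}\le48N^2.$$

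Let $y'$ be obtained by running the algorithm with $w_i$ replaced by a fixed vector, and put $S'=\sum_ly'_l\psi_{il}$. Given the other secrets, $y'$ is independent of $w_i$. Hence $\mathbb ES'=0$ and $\mathbb E|S'|\le7N\sqrt q$.

For fixed secrets, apply JDP to the positive and negative parts of $S$, and then average. This gives

$$q<\mathbb ES\le\mathbb ES'+(e^\varepsilon-1)\mathbb E|S'|+24\delta qN^{3/2}.$$

Thus $1<28\varepsilon\sqrt n+24(\varepsilon\sqrt n)^3$, which is false for $\varepsilon\sqrt n\le1/30$. This proves part 2.

Finally, $K\le n/10^4$ gives $2\sqrt{nK}\le n/50$, and $n/24>2n/50$. ∎

### B.2 Proof of Theorem 4.2

Let $g=\lfloor1/\varepsilon\rfloor$ and let $k\ge1$ satisfy $2k\le d$. Put $n=4gk$ and give every resource capacity $B=gk$. Take bundles $b_{a,0},b_{a,1}$, for $a\le k$, on which the resources realize every membership pattern.

Each of these $2k$ bundles is requested by $g$ observers. Draw $\xi\in\{0,1\}^k$ uniformly. For each $a$, let $g$ holders request the complement of $b_{a,\xi_a}$. The remaining $gk$ agents have value zero. Serving the holders and the observers of the bundles $b_{a,\xi_a}$ is feasible, so $\mathsf{OPT}\ge2B$.

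Let $Y$ be the total amount given to observers of the bundles $b_{a,\xi_a}$, and $Y'$ the total given to the other observers. Some resource lies in all $2k$ bundles, so $Y+Y'\le B$. Another lies in every $b_{a,1-\xi_a}$ and in no $b_{a,\xi_a}$. It is used by all holders and by the observers counted in $Y'$, so the welfare is at most $B+Y$.

Flipping $\xi_a$ changes $g$ holders. Apply Lemma 2.2(a) to the average amount of each group of observers, and sum over $a$. This gives

$$\mathbb EY\le e\,\mathbb EY'+3g\delta B\le e(B-\mathbb EY)+B/2.$$

The average loss is therefore at least $B-\mathbb EY\ge B/(2+2e)>n/30$. So $n^*>4gk$. If $d=\infty$, then $k$ is arbitrary. ∎

### B.3 Proof of Theorem 4.3

We use two published results.

- *Thresholds* (Shelah; see [ALMM19, Theorem 3]). If the Littlestone dimension is infinite, then for every $M$ there are bundles $b_1,\dots,b_M$ and resources $j_1,\dots,j_M$ with $j_a\in b_t$ exactly when $a\le t$.
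- *Ramsey's theorem.* Given $k$, $h$ and a number of colors, there is an $M$ such that every coloring of the $k$-subsets of $[M]$ is constant on the $k$-subsets of some set of size $h$. We call that set homogeneous.

The Ramsey parameters below depend only on $n,\varepsilon,\delta$. So $M$ and the capacities can be fixed before the algorithm is chosen.

**Step 1: The instances.** Let $n=4q$. Give $j_1,\dots,j_M$ capacity $q$, and all other resources capacity $n$. Label the ranks $1,\dots,n$ by the word $\mathtt P^q(\mathtt{PC})^q\mathtt P^q$.

For positions $t_1<\dots<t_n$ in $[M]$, rank $r$ requests $b_{t_r}$ if its letter is $\mathtt P$, and the complement of $b_{t_r}$ if its letter is $\mathtt C$. Ranks are assigned to agents by a uniformly random permutation. Let $X_r$ be the amount given to rank $r$.

Call the first $2q$ of the $\mathtt P$-ranks *early* and the last $q$ *late*. Write $Y_{\rm early},Y_{\rm late},Y_{\mathtt C}$ for the total amounts of the three kinds of ranks.

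Serving the first $q$ ranks and all $\mathtt C$-ranks is feasible, so $\mathsf{OPT}\ge2q$. Resource $j_1$ gives $Y_{\rm early}+Y_{\rm late}\le q$. Resource $j_a$ with $a=t_{3q+1}$ gives $Y_{\mathtt C}+Y_{\rm late}\le q$. So the welfare falls short of $\mathsf{OPT}$ by at least $q-Y_{\rm early}\ge Y_{\rm late}$.

Suppose an algorithm has loss at most $n/400$ on every dataset. Then, for all positions,

$$\mathbb EX_r\text{ averages at least }0.49\text{ over early ranks and at most }0.01\text{ over late ranks.}\tag{10}$$

**Step 2: Nearby groups look alike.** We first prove (a), and may assume that $\varepsilon$ is below an absolute constant. Color each $n$-set of positions by all the moments $\mathbb EX_rX_{r'}$, rounded down to multiples of $\varepsilon^2$. Take a homogeneous set of size $n(n+1)$ and relabel it $1,2,\dots$ in order.

For sets $A,B$ of $\mathtt P$-ranks, let $\varphi(A,B)=\mathbb E(\bar X_A-\bar X_B)^2$, where bars denote averages. We evaluate it at one fixed choice of positions in the homogeneous set. Any other such choice changes it by at most $4\varepsilon^2$.

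Suppose $A,B,A',B'$ have equal size and lie in a window of at most $k\le1/\varepsilon$ consecutive ranks. Suppose also that $A$ precedes $B$ and $A'$ precedes $B'$. We claim that

$$\varphi(A',B')\le e^{k\varepsilon}\varphi(A,B)+18\varepsilon^2.\tag{11}$$

Build one dataset by placing the ranks in $A\cup B$, together with all ranks outside the window, at positions $n,2n,3n,\dots$ in order. Place the remaining ranks in the gaps. Build a second dataset in the same way from $A'\cup B'$.

The two datasets have the same requests at multiples of $n$. Couple the permutations so that these requests belong to the same agents. The datasets then differ in at most $k$ agents, and the two squared differences are the same function of the unchanged agents' amounts.

Lemma 2.2(a) now gives (11), because $3k\delta+4(1+e)\varepsilon^2\le18\varepsilon^2$.

**Step 3: Conclude (a).** A *run* is a set of consecutive members of the sequence of $\mathtt P$-ranks. Let $\Phi(w)$ be the maximum of $\varphi$ over pairs of adjacent runs of length $w$.

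Four consecutive runs $A_1,\dots,A_4$ of length $w$ span at most $8w$ ranks. Write $\varphi_{ab}=\varphi(A_a,A_b)$. Expanding the squares gives

$$4\varphi(A_1\cup A_2,A_3\cup A_4)=\varphi_{13}+\varphi_{14}+\varphi_{23}+\varphi_{24}-\varphi_{12}-\varphi_{34}.$$

If $8w\varepsilon\le1$, then (11) bounds each of the first four terms by $e^{8w\varepsilon}\min\{\varphi_{12},\varphi_{34}\}+18\varepsilon^2$. Since $2e^x-1\le e^{2x}$,

$$2w\,\Phi(2w)\le e^{16w\varepsilon}\,w\,\Phi(w)+36w\varepsilon^2.$$

Let $W$ be the largest power of two with $16W\varepsilon\le1$, and take $q=W\lfloor\sqrt W/13\rfloor$. Iterating from $\Phi(1)\le1$ gives

$$W\Phi(W)\le e\,(1+36W\varepsilon^2)\le4.$$

So the expected averages of adjacent runs of length $W$ differ by at most $2/\sqrt W$.

The $\mathtt P$-ranks split into $3q/W$ such runs, each entirely early or entirely late. All their expected averages lie within $(3q/W)(2/\sqrt W)\le6/13<0.48$ of each other. This contradicts (10). Hence $n^*>4q=\Omega(\varepsilon^{-3/2})$.

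**Step 4: Probe a billboard.** For (b), take any $n=4q\le1/(500\delta)$ and suppose a billboard algorithm satisfies (10). Let $\iota$ be a uniformly random agent, independent of everything else. For a position $u$, let $Z_u\in[0,1]$ be the expected amount that $\iota$ would compute from the published signal if she requested $b_u$.

Say that an unoccupied position lies in *gap $r$* if exactly $r$ data positions are below it. Choose an integer $w$ and a number $\zeta>0$ with $e\sqrt{2/w+4\zeta}+2\zeta\le\delta$.

Apply Ramsey's theorem to $(n+1)$-sets and then to $(n+2)$-sets, coloring by the rounded moments for every choice of one or two unoccupied positions. We obtain a set of $2n+2w$ positions and numbers $p_r,c_r\ge0$ such that, within this set,

$$|\mathbb EZ_u-p_r|\le\zeta,\qquad|\mathbb EZ_uZ_{u'}-c_r|\le\zeta\qquad\text{for distinct }u,u'\text{ in gap }r.$$

Take two blocks $A$ and $A'$ of $w$ positions in gap $r\ge1$, with $A$ before $A'$ and one free position between them. Expanding the square gives $\mathbb E(\bar Z_A-\bar Z_{A'})^2\le2/w+4\zeta$.

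Now move the $r$-th data position to the free position. This changes one agent and puts $A$ in gap $r-1$. Applying DP to $|\bar Z_A-\bar Z_{A'}|$ gives

$$|p_r-p_{r-1}|\le e\sqrt{2/w+4\zeta}+\delta+2\zeta\le2\delta.$$

So, over all datasets in the homogeneous set, the values $\mathbb EZ_u$ at unoccupied positions of that set lie within $2n\delta+2\zeta<0.01$ of each other.

**Step 5: Conclude (b).** Place the data at alternate positions of the homogeneous set. For a $\mathtt P$-rank $r$, form a second dataset by moving $t_r$ to the next position, and let $\mathbb E'$ denote expectation under it.

Starting from the second dataset, move that position back and swap two agents, if necessary, so that $\iota$ holds rank $r$. This changes at most two agents and yields the original dataset with a uniform permutation. In that dataset, $\mathbb EZ_{t_r}=\mathbb EX_r$. Lemma 2.2(a) therefore gives

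$$\mathbb EX_r\le e^{1/2}\,\mathbb E'Z_{t_r}+6\delta,\qquad\mathbb E'Z_{t_r}\le e^{1/2}\,\mathbb EX_r+6\delta.$$

By (10) and $\delta\le1/2000$, one choice of $r$ has $\mathbb E'Z_{t_r}\ge0.29$, and another has $\mathbb E'Z_{t_r}\le0.02$. In both cases $t_r$ is unoccupied in the second dataset, which contradicts Step 4. Hence $n^*_{\rm bb}=\Omega(1/\delta)$. ∎
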